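\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\VV{\mathbb{V}}
\def\sC{\mathscr{C}}
\def\sS{\mathscr{S}}
\def\sH{\mathscr{H}}
\def\cN{\mathcal{N}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Poisson Source Localization on the Plane.\\ Criterion of Asymptotic Normality.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The position of a source on the plane is estimated from the inhomogeneous
Poisson processes recorded by $k$ detectors. For twice continuously
differentiable signals the maximum likelihood and Bayesian estimators are known
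to be asymptotically normal and efficient. We replace smoothness by a necessary
and sufficient condition: the Fisher information computed with finite
differences of step $h$ must vary slowly as $h\to0$ and be of the same order in
all directions. This condition admits infinite information and even nowhere
differentiable signals. If it fails for signals of any positive smoothness,
then no estimator is both asymptotically normal and efficient, whatever the
common rate of its coordinates. We also show that asymptotic normality of
either of the two estimators already forces the condition.
\end{abstract}

\bigskip
\textbf{Key words}: Inhomogeneous Poisson process, source localization,
maximum likelihood estimator, Bayes estimator, infinite Fisher information,
regular variation, necessary and sufficient conditions.

\section{Introduction}

A source located at an unknown point $\vt_0$ of an open bounded convex set
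$\Theta\subset\RR^2$ is switched on at time $0$. Its signal travels with a known
speed $\nu$ and reaches the detector placed at $D_j$ with the delay
$\tau_j(\vt_0)=\nu^{-1}|\vt_0-D_j|$, where $|\cdot|$ is the Euclidean norm. The
detectors record independent Poisson processes $X^n=(X_1,\ldots,X_k)$ with
intensities
\[
n\lambda_j\bigl(t-\tau_j(\vt_0)\bigr)+n\lambda_0,\qquad 0\le t\le T .
\]
The signals $\lambda_j(\cdot)$ and the noise level $\lambda_0>0$ are known, and
$n\to\infty$. The log-likelihood ratio is
\[
\ln L(\vt,X^n)=\sum_{j=1}^k\left[\int_0^T
\ln\Bigl(1+\frac{\lambda_j(t-\tau_j(\vt))}{\lambda_0}\Bigr)\dd X_j(t)
-n\int_0^T\lambda_j(t-\tau_j(\vt))\,\dd t\right].
\]
The maximum likelihood estimator (MLE) $\hat\vt_n$ and the Bayesian estimator
(BE) $\tilde\vt_n$ are given by
\[
L(\hat\vt_n,X^n)=\max_{\vt\in\bar\Theta}L(\vt,X^n),\qquad
\tilde\vt_n=\frac{\int_\Theta\vt\,p(\vt)L(\vt,X^n)\,\dd\vt}
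{\int_\Theta p(\vt)L(\vt,X^n)\,\dd\vt},
\]
where the prior density $p$ is positive, continuous and bounded.

The known results are classified by the regularity of the signals, the standard
example being a front $\lambda_j(t)=A_jt^\kappa$, $t>0$.

\begin{description}
\item[a) Smooth case.] Chernoyarov and Kutoyants \cite[Theorem 1]{CK} proved that
for signals of class $C^2$ the MLE and the BE are asymptotically normal with
the rate $\sqrt n$, that their moments converge and that they are
asymptotically efficient. An unknown time of emission was considered in
\cite{AK,CDFK1}. The theorem was extended to two sources in \cite{CDFK2}, again
for signals of class $C^2$.

\item[b) The case $\kappa=\frac12$.] The Fisher information is infinite.
Asymptotic normality of the MLE of one delay, with the rate $\sqrt{n\ln n}$, is
outlined in \cite[Section 4]{CK}. For i.i.d.\ observations such ``almost
smooth'' models are classical \cite{W,IH,JM}.

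\item[c) Singular cases.] For $0<\kappa<\frac12$ \cite{CDK} and $\kappa=0$
\cite{FKT} the limit of the BE is a functional of fractional Brownian motions
and of Poisson processes respectively. For one delay and $\kappa<0$ see \cite{D}.
\end{description}

Each of these works starts from a class of signals and derives the limit laws.
Here we determine the class of signals for which the conclusion of
\cite[Theorem 1]{CK} is true, with $\sqrt n$ replaced by an arbitrary rate.
Theorem~\ref{T1} gives an explicit criterion.

The main point is its necessity. Necessary and sufficient conditions for local
asymptotic normality (LAN) of Poisson experiments were given by Liese and Lorz
\cite{LL}, and regular variation of the Hellinger distance is a familiar tool for
location models \cite{JM}. LAN, however, is a property of the whole likelihood
ratio. We assume only that one estimator has a normal limit and deduce the
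criterion, and hence LAN, from this. We are not aware of an earlier converse of
this kind.

Sufficiency is proved by the method of Ibragimov and Khasminskii \cite{IH}. For
the MLE on the plane this method usually requires a bound on the increments of
the likelihood ratio with an exponent greater than $2$. We avoid this by writing
the likelihood ratio as a product of independent one-parameter processes, a
structure noted for the limit field in \cite{CDK}. The proof of necessity borrows
the idea of P\'olya peaks \cite[Section 2.5]{BGT}, the separation of the Gaussian
part of an infinitely divisible experiment \cite{JMS}, the bounded test function
of Baraud and Birg\'e \cite{BB}, and a change of measure used by Dieker and
Yakir \cite{DY}.

\section{Main result}

Let $\alpha_j=\inf_\Theta\tau_j$ and $\beta_j=\sup_\Theta\tau_j$. We assume that
$0<\alpha_j<\beta_j<T$ and put, for $h>0$,
\begin{align*}
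g_j(t)&=\sqrt{\lambda_j(t)+\lambda_0}-\sqrt{\lambda_0},\qquad
a_j(\vt)=\nabla\tau_j(\vt),\qquad a_j=a_j(\vt_0),\\
H_j(\vt,h)&=\int_0^{T-\tau_j(\vt)}[g_j(t)-g_j(t-h)]^2\,\dd t,\qquad
H(h)=\sum_{j=1}^kH_j(\vt_0,h),\\
\II(\vt,h)&=\frac4{h^2}\sum_{j=1}^kH_j(\vt,h)\,a_j(\vt)a_j(\vt)^\top .
\end{align*}
For smooth signals $\II(\vt,h)$ tends to the Fisher information matrix
$\II(\vt)$ as $h\to0$.

\bigskip
\noindent Conditions $\sC$.\\
$\sC_1$. {\it The function $\lambda_j\ge0$ vanishes for $t\le0$, is integrable on
$[0,T-\alpha_j]$, and $\int_0^{T-\beta_j}\lambda_j(t)\,\dd t>0$.}\\
$\sC_2$. {\it For some $t_j<T-\beta_j$ the function $g_j$ is absolutely continuous
on $[t_j,T-\alpha_j]$, with square integrable derivative.}\\
$\sC_3$. {\it The detectors are not all collinear.}

\bigskip
Condition $\sC_2$ only prevents a singularity from falling at the end of the
observation interval. On $[0,t_j]$ the signal is an arbitrary integrable
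function. By $\sC_3$ the vectors $a_j(\vt)$ span the plane. Our criterion is the
following.

\bigskip
\noindent Conditions $\sS$.\\
$\sS_1$. $\displaystyle\lim_{h\to0}H(2h)/H(h)=4$.\\
$\sS_2$. $\displaystyle\liminf_{h\to0}\;\det\II(\vt_0,h)\big/\bigl(\tr\II(\vt_0,h)\bigr)^2>0$.

\bigskip
Condition $\sS_2$ is automatic if the functions $H_j$ are of the same order. We say
that $\sH_\gamma$ holds if $H(h)=O(h^\gamma)$. This is true for some $\gamma>0$ as
soon as the $g_j$ belong to a Sobolev space of positive order, in particular for
all fronts with $\kappa>-1$. We shall see that $\sS_1$ implies $\sH_\gamma$ for
every $\gamma<2$. Under $\sH_\gamma$ with $\gamma>1$ the signals have continuous
versions. The MLE is considered only in this case and is computed with these
versions.

A {\it normalization} is a sequence of symmetric positive definite matrices
$\varphi_n\to0$ such that the ratio of the two eigenvalues of $\varphi_n$ is
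bounded and $\liminf\rho_{n+1}/\rho_n>0$, where $\rho_n^2=\tr\varphi_n^2$. Thus
$\rho_n$ is the rate of convergence. An estimator $\bar\vt_n$ is
{\it asymptotically normal} if for every sequence $\vt_n\to\vt_0$
\begin{equation}\label{an}
\varphi_n^{-1}(\bar\vt_n-\vt_n)\Longrightarrow\cN(0,I)\qquad\text{under }\Pb_{\vt_n}.
\end{equation}
This is the local form of uniform convergence on compact sets. Such an estimator
is {\it asymptotically efficient} if its limit variance cannot be improved in
the minimax sense, that is,
\begin{equation}\label{lb}
\lim_{R\to\infty}\liminf_{n\to\infty}\;\inf_{\vt_n^*}\;
\sup_{|\vt-\vt_0|\le R\rho_n}\rho_n^{-2}\,\Ex_\vt|\vt_n^*-\vt|^2\ge1,
\end{equation}
where the infimum is taken over all estimators.

\begin{theorem}\label{T1}
Assume $\sC$ and let $\vt_0\in\Theta$.

{\bf I.} Suppose that $\sS$ holds. Let $\delta_n$ be the smallest positive root of
$nH(\delta)=1$. Then $\varphi_n=\bigl(n\II(\vt_0,\delta_n)\bigr)^{-1/2}$ is a
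normalization, the MLE and the BE are asymptotically normal and efficient, and
all moments converge in \eqref{an}.

{\bf II.} Conversely, $\sS$ holds if for some normalization any one of the
following is true.
\begin{itemize}
\item[{\rm(a)}] $\sH_\gamma$ holds for some $\gamma>0$, and there exists an
asymptotically normal and efficient estimator.
\item[{\rm(b)}] $\sH_\gamma$ holds for some $\gamma>0$, the BE is asymptotically
normal, and $\sup_{\vt\in\VV}\Ex_\vt|\tilde\vt_n-\vt|^5=O(\rho_n^5)$ for some
neighbourhood $\VV$ of $\vt_0$.
\item[{\rm(c)}] $\sH_\gamma$ holds for some $\gamma>1$, and the MLE is
asymptotically normal.
\end{itemize}
Hence $\sS$, {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent.
\end{theorem}

\noindent{\bf Proof.} Part I is proved in this section and Part II in the next one.
We choose the unit of length so that $\nu=1$; then $|a_j|=1$. The letters $c,C$
denote positive constants and $\|\cdot\|$ is the norm of $L^2[0,T]$.

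Extend $g_j$ to a nonnegative function on $\RR$ with compact support and with
square integrable derivative on $[t_j,\infty)$. Put
$H_j^\circ(h)=\int_\RR[g_j(t)-g_j(t-h)]^2\dd t$ and $H^\circ=\sum_jH_j^\circ$.
The difference quotients of $g_j$ converge in $L^2[T-\beta_j,\infty)$, so uniformly
in $\vt\in\bar\Theta$
\begin{equation}\label{edge}
H_j^\circ(h)=H_j(\vt,h)+h^2\int_{T-\tau_j(\vt)}^\infty g_j'(t)^2\,\dd t+o(h^2).
\end{equation}
On $[0,T-\beta_j]$ the function $g_j$ is the sum of $\lceil T/h\rceil$ of its
increments of step $h$. Its $L^2$ norm on this interval is therefore at most
$\lceil T/h\rceil H_j(\vt,h)^{1/2}$. Together with \eqref{edge} this gives
\begin{equation}\label{comp}
ch^2\le H_j(\vt,h)\le H_j^\circ(h)\le CH_j(\vt,h),\qquad 0<h\le T .
\end{equation}
The function $\tau_i^2-\tau_j^2$ is affine with gradient $2(D_j-D_i)$. Hence, by $\sC_3$,
\begin{equation}\label{geo}
\sum_j|\tau_j(\vt)-\tau_j(\vt')|\ge c|\vt-\vt'|,\qquad\vt,\vt'\in\bar\Theta .
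\end{equation}

Let $\mu_j(\dd\xi)=(2\pi)^{-1}|\hat g_j(\xi)|^2\dd\xi$, where $\hat g_j$ is the
Fourier transform, let $\mu=\sum_j\mu_j$, and put
\[
Q(h)=\int\min(1,h^2\xi^2)\,\mu(\dd\xi),\qquad
Q_4(h)=\int\min(1,h^4\xi^4)\,\mu(\dd\xi).
\]
Since $H_j^\circ(h)=\int4\sin^2(h\xi/2)\,\mu_j(\dd\xi)$, we have $H^\circ\le4Q$ and
$Q(h)\le Ch^{-1}\int_0^hH^\circ(t)\,\dd t$. Thus $\sH_\gamma$ is equivalent to
$Q(h)=O(h^\gamma)$, and necessarily $\gamma\le2$. For $\gamma>1$ it implies
$\hat g_j\in L^1$, and so the continuity of $g_j$.

Let $m_{j,h}$ be the image of the measure $\min(1,h^2\xi^2)\mu_j(\dd\xi)/Q(h)$
under the map $\xi\mapsto h|\xi|$. Then $m_h=\sum_jm_{j,h}$ is a probability
measure on $[0,\infty)$, and
\begin{equation}\label{spec}
\frac{H_j^\circ(hx)}{Q(h)}=\int K(x,\omega)\,m_{j,h}(\dd\omega),\qquad
K(x,\omega)=\frac{4\sin^2(x\omega/2)}{\min(1,\omega^2)},\quad K(x,0)=x^2 .
\end{equation}
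The kernel $K$ is continuous and does not exceed $\max(4,x^2)$. Note also that
$Q_4(h)/Q(h)=\int\min(1,\omega^2)\,m_h(\dd\omega)$.

We call a sequence $h_l\to0$ {\it admissible of order} $\gamma'>0$ if
\begin{equation}\label{adm}
Q(h_lx)\le Cx^{\gamma'}Q(h_l),\qquad 0<x\le1,
\end{equation}
and the measures $m_{j,h_l}$ converge weakly to some limits $m_j$. Since
$m_h([M,\infty))\le Q(h/M)/Q(h)$, inequality \eqref{adm} implies tightness, so
the convergence can always be obtained by passing to a subsequence.

\begin{lemma}\label{L1}
{\rm(i)} Condition $\sS_1$ is equivalent to $Q_4(h)=o(Q(h))$. Under $\sS_1$ the
function $Q$ varies regularly at $0$ with index $2$, and
\begin{equation}\label{quad}
H_j(\vt,hx)=x^2H_j(\vt,h)+o(Q(h))
\end{equation}
uniformly in $\vt$ and in bounded $x\ge0$.

{\rm(ii)} If $\sH_\gamma$ holds and $\sS_1$ fails, then for every
$\gamma'\in(0,\gamma)$ there is an admissible sequence of order $\gamma'$ such that
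$m_j((0,\infty))>0$ for some $j$.
\end{lemma}
{\bf Proof.} (i) By \eqref{edge} and \eqref{comp}, condition $\sS_1$ means that
\[
\int16\sin^4(h\xi/2)\,\mu(\dd\xi)=4H^\circ(h)-H^\circ(2h)=o(H^\circ(h)).
\]
Averaging this relation over the steps in $(0,h)$ gives $Q_4(h)=o(Q(h))$.
Conversely, if $Q_4=o(Q)$, then $m_h$ converges to the unit mass at $0$. By
\eqref{spec}, $H^\circ\sim Q$ and $H_j^\circ(hx)=x^2H_j^\circ(h)+o(Q(h))$ locally
uniformly in $x$. This yields $\sS_1$, the regular variation and, by
\eqref{edge}, relation \eqref{quad}.

(ii) Integration for each fixed $\xi$ shows that
\[
Q(t)\le2t^2\int_t^\infty Q_4(r)r^{-3}\,\dd r\le2Q(t).
\]
By (i) there are $\eps>0$ and arbitrarily small $h'$ with $Q_4(h')\ge\eps Q(h')$.
Let $h$ maximize $Q_4(r)r^{-\gamma'}$ over $0<r\le h'$. Such a point exists
because $Q_4(r)\le Q(r)=O(r^\gamma)$. For $t\le h$ we get
\[
Q(t)\le2t^2\int_t^{h'}\frac{Q_4(r)}{r^3}\,\dd r+2\Bigl(\frac t{h'}\Bigr)^2Q(h')
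\le\Bigl(\frac2{2-\gamma'}+\frac2\eps\Bigr)\Bigl(\frac th\Bigr)^{\gamma'}Q_4(h).
\]
As $Q_4\le Q$, these points $h$ satisfy \eqref{adm}. Taking $t=h$ we see that
$\int\min(1,\omega^2)\,m_h(\dd\omega)\ge c$, and this bound passes to the limit.
\hfill$\square$

\bigskip
Under $\sS_1$ Potter's bounds \cite[Theorem 1.5.6]{BGT} give, for each
$\gamma'<2$ and each $h_0$,
\begin{equation}\label{pot}
Q(hx)\le Cx^{\gamma'}Q(h),\qquad 0<x\le1,\quad 0<h\le h_0 .
\end{equation}

The next lemma extracts a Gaussian statistic from the observations of one
detector. Let $X$ be a Poisson process on $[0,T]$ with intensity $s_x^2$, where the
functions $s_x>0$ depend on $n$ and on a real parameter $x$. Put
$\dd\pi=\dd X-s_0^2\,\dd t$, and let $Y(x)$ be the square root of the likelihood
ratio of $x$ with respect to $0$. Recall (see \cite{K98}) that
\begin{equation}\label{hel}
\Ex_0Y(x)=e^{-\|s_x-s_0\|^2/2},\qquad \Ex_0|Y(x)-Y(y)|^2\le\|s_x-s_y\|^2 .
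\end{equation}

\begin{lemma}\label{L2}
Suppose that $\|s_x-s_y\|^2\to\Psi(x-y)$ locally uniformly, where
$\Psi(x)=Jx^2/4+\Psi^*(x)$, the function $\sqrt{\Psi^*}$ is continuous, even and
subadditive, and $\Psi^*(x)=o(x^2)$ as $x\to\infty$. Then there are functions
$f_n$ with $\sup_t|f_n(t)|\to0$ such that locally uniformly
\begin{equation}\label{fn}
\|f_ns_x\|^2\to J/4,\qquad\langle f_ns_x,s_y-s_z\rangle\to J(y-z)/4 .
\end{equation}
If the true parameter tends to $x$, then $\Delta_n=2\int f_n\,\dd\pi$ converges to
$\cN(Jx,J)$ with all moments. If $\Psi^*=0$, then under $\Pb_0$
\begin{equation}\label{lan}
\ln Y^2(x)=x\Delta_n-Jx^2/2+o_P(1).
\end{equation}
\end{lemma}
{\bf Proof.} For $M>0$ put
\[
v=\frac{s_M-s_{-M}}{2M},\qquad f=\frac1M\,\frac{s_M-s_{-M}}{s_M+s_{-M}},
\qquad\text{so that }|f|\le\frac1M .
\]
By polarization, as $n\to\infty$,
\begin{gather*}
\|v\|^2\to\frac J4+\frac{\Psi^*(2M)}{4M^2},\qquad
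\langle v,s_x-s_0\rangle\to\frac{Jx}4+\frac{\Psi^*(M+x)-\Psi^*(M-x)}{4M},\\
\|fs_0-v\|^2\le\frac{\|2s_0-s_M-s_{-M}\|^2}{4M^2}\to\frac{4\Psi^*(M)-\Psi^*(2M)}{4M^2}.
\end{gather*}
All terms containing $\Psi^*$ vanish as $M\to\infty$, locally uniformly in $x$. For
the second one we use
$|\sqrt{\Psi^*(M+x)}-\sqrt{\Psi^*(M-x)}|\le\sqrt{\Psi^*(2x)}$. Moreover
$\|f(s_x-s_0)\|\le\|s_x-s_0\|/M$. Letting $M=M_n\to\infty$ slowly enough we obtain
\eqref{fn}. The mean and the variance of $\Delta_n$ then tend to $Jx$ and $J$, and
its higher cumulants are $O(\sup|f_n|)$.

Now write $w=s_x/s_0-1$ and suppose that $w=\tilde w+r/s_0$ with
$\sup|\tilde w|\to0$ and $\|r\|\to0$. We claim that
\begin{equation}\label{exp}
\ln Y^2(x)=2\int w\,\dd\pi-2\|s_x-s_0\|^2+o_P(1).
\end{equation}
Indeed,
\[
\ln Y^2(x)=2\int w\,\dd\pi-\|ws_0\|^2+2\int[\ln(1+w)-w]\,\dd X .
\]
Choose $\eps_n\to0$ with $\eps_n\ge2\sup|\tilde w|$ and $\|r\|/\eps_n\to0$. The
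expected number of events in the set $\{|w|>\eps_n\}$ is at most
$4\|r\|^2/\eps_n^2\to0$. So the last term equals $-(1+o_P(1))\int w^2\dd X$. Further,
$\Ex_0\int(w-\tilde w)^2\dd X=\|r\|^2\to0$, and the variance of
$\int\tilde w^2\dd X$ tends to zero. Hence $\int w^2\dd X=\|ws_0\|^2+o_P(1)$, which
proves \eqref{exp}.

If $\Psi^*=0$, then $\|s_x-s_0-xf_ns_0\|\to0$ by \eqref{fn}. We can take
$\tilde w=xf_n$ and obtain \eqref{lan}. \hfill$\square$

\begin{lemma}\label{L3}
Let $Y\ge0$ be a continuous process on an interval of length at most $\ell$.
Suppose that $\Ex|Y(x)-Y(y)|^2\le B|x-y|^{\gamma'}$ and $\Ex Y(x)\le e^{-z}$, where
$\gamma'>1$, $B\ge1$, $z\ge0$. Then $\Ex\sup Y\le C\sqrt B\,e^{-cz}$, where $c$ and $C$
depend only on $\gamma'$ and $\ell$.
\end{lemma}
{\bf Proof.} The largest of the $2^i$ increments over the dyadic partition of
level $i$ has expectation at most $C\sqrt B\,2^{-i(\gamma'-1)/2}$. Therefore
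\[
\Ex\sup Y\le(2^N+1)e^{-z}+C\sqrt B\,2^{-N(\gamma'-1)/2}
\]
for every $N\ge0$. Take $2^N$ of the order $e^{2z/(\gamma'+1)}$. \hfill$\square$

\bigskip
Assume now $\sS$ and fix $\vt_n\to\vt_0$. We have $nQ(\delta_n)\asymp1$ and
$\tr\varphi_n^{-2}=4\delta_n^{-2}$. By $\sS_2$ both eigenvalues of $\varphi_n$ are of
the order $\delta_n$, and $\delta_{n+1}\asymp\delta_n$ by \eqref{pot}. Thus
$\varphi_n$ is a normalization. Put
\begin{equation}\label{sjx}
\begin{split}
s_{j,x}(t)&=\sqrt n\,\bigl[\sqrt{\lambda_0}+g_j(t-\tau_j(\vt_n)-\delta_nx)\bigr],\\
x_j(u)&=\bigl[\tau_j(\vt_n+\varphi_nu)-\tau_j(\vt_n)\bigr]/\delta_n ,
\end{split}
\end{equation}
and let $Y_j(x)$ be the corresponding processes. Here and below
$\vt_n+\varphi_nu\in\bar\Theta$ and $\tau_j(\vt_n)+\delta_nx\in[\alpha_j,\beta_j]$.
The $Y_j$ are independent, and the normalized likelihood ratio is
\[
Z_n(u)=\frac{L(\vt_n+\varphi_nu,X^n)}{L(\vt_n,X^n)}=\prod_{j=1}^kY_j^2(x_j(u)).
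\]

\begin{lemma}\label{L4}
Under $\Pb_{\vt_n}$ the field $Z_n$ converges weakly, for the topology of locally
uniform convergence, to $Z(u)=\exp\{\langle u,\zeta\rangle-|u|^2/2\}$, where
$\zeta\sim\cN(0,I)$. Moreover $\Ex|Z_n(u)-1|\le C|u|^{3/4}$ for $|u|\le1$.
\end{lemma}
{\bf Proof.} Passing to subsequences we may assume that
$4nH_j(\vt_0,\delta_n)\to J_j$ and $\varphi_na_j/\delta_n\to b_j$. Then
$\sum_jJ_jb_jb_j^\top=I$, and $x_j(u)\to\langle b_j,u\rangle$ locally uniformly.

We have $\|s_{j,x}-s_{j,y}\|^2=nH_j(\vt,\delta_n|x-y|)$, where $\tau_j(\vt)$ is the
smaller of the two delays. By \eqref{edge} and \eqref{quad} this tends to
$J_j(x-y)^2/4$ locally uniformly. So \eqref{lan} holds for each detector. By
\eqref{pot}, for bounded $|x-y|$,
\begin{equation}\label{hold}
\|s_{j,x}-s_{j,y}\|^2\le4nQ(\delta_n|x-y|)\le C|x-y|^{3/2}.
\end{equation}
By \eqref{hel} and Kolmogorov's criterion on the line, each $Y_j$ is tight in the
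space of continuous functions. This proves the convergence. The last assertion
follows from \eqref{hold} and
$\Ex|Z_n(u)-1|\le2\bigl(\sum_j\|s_{j,x_j(u)}-s_{j,0}\|^2\bigr)^{1/2}$.
\hfill$\square$

\begin{lemma}\label{L5}
For all large $n$ and all $R\ge1$ we have
$\Ex\sup_{|u|\ge R}Z_n^{1/2}(u)\le Ce^{-cR}$.
\end{lemma}
{\bf Proof.} Write $\varphi_nu=he$ with $|e|=1$. By \eqref{comp},
\[
d_n(u):=\sum_j\|s_{j,x_j(u)}-s_{j,0}\|^2
\ge cn\sum_jH_j\bigl(\vt_0,|\tau_j(\vt_n+he)-\tau_j(\vt_n)|\bigr).
\]
As $h\to0$ and $n\to\infty$, the last sum equals
$\frac14h^2e^\top\II(\vt_0,h)e+o(Q(h))$ by \eqref{quad}. By $\sS_2$ it is at least
$cQ(h)$ for $h\le h_0$ and large $n$. For $h>h_0$ the same bound follows from
\eqref{comp} and \eqref{geo}. Using \eqref{pot} we get
$d_n(u)\ge cnQ(|\varphi_nu|)\ge c|u|$ for $|u|\ge1$.

Let $\Gamma$ be a unit square containing $u$. On $\Gamma$ the function $x_j$ ranges
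over an interval $I_j$ of bounded length. By \eqref{hold},
\[
\|s_{j,x}-s_{j,0}\|^2\ge\tfrac12\|s_{j,x_j(u)}-s_{j,0}\|^2-C,\qquad x\in I_j .
\]
Independence, \eqref{hel} and Lemma~\ref{L3} give
\[
\Ex\sup_\Gamma Z_n^{1/2}\le\prod_j\Ex\sup_{I_j}Y_j\le Ce^{-cd_n(u)}\le Ce^{-c|u|}.
\]
It remains to sum over the squares of the integer lattice. \hfill$\square$

\bigskip
Let $\hat u_n$ and $\tilde u_n$ be the left-hand sides of \eqref{an} for the MLE and
the BE. Since $Z_n(\hat u_n)\ge1$, Lemma~\ref{L5} gives
$\Pb(|\hat u_n|\ge R)\le Ce^{-cR}$. By Lemma~\ref{L4} and the argmax theorem
\cite[Theorem 3.2.2]{VW}, $\hat u_n\Rightarrow\zeta$, and all moments converge.

For the BE we have $\tilde u_n=\int up_nZ_n\,\dd u\big/\int p_nZ_n\,\dd u$ with
$p_n(u)=p(\vt_n+\varphi_nu)$. Summation over annuli in Lemma~\ref{L5} yields
\[
\Ex\Bigl(\int_{|u|>R}|u|Z_n(u)\,\dd u\Bigr)^{1/2}\le Ce^{-cR}.
\]
Together with Lemma~\ref{L4} this gives
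$\tilde u_n\Rightarrow\int uZ\big/\int Z=\zeta$. By the second part of
Lemma~\ref{L4}, the mean value of $Z_n$ over the disc $|u|\le\eta$ is less than
$\frac12$ with probability at most $C\eta^{3/4}$. Hence
\[
\Pb(|\tilde u_n|>2R)\le C\eta^{3/4}+C\eta^{-1}e^{-cR},
\]
and the choice $\eta=e^{-cR/2}$ proves the convergence of moments.

Finally, Lemma~\ref{L4} with $\vt_n=\vt_0$ gives LAN. By the H\'ajek--Le Cam theorem
\cite{LY}, the lower limit of the minimax risks over a disc is at least the
minimax risk of the limit Gaussian shift over this disc. As the disc grows, the
latter tends to the trace of the covariance matrix. This is \eqref{lb}, and
Part~I is proved.

\section{Necessity of the criterion}

We prove Part II of Theorem~\ref{T1}. The ratio $Q(h)/h^2$ increases to
$\int\xi^2\mu(\dd\xi)$ as $h\downarrow0$. If this integral is finite, then all $g_j$
have square integrable derivatives, $\II(\vt_0,h)$ has a nonsingular limit, and
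$\sS$ holds. So we assume that $h^2=o(Q(h))$.

Fix $\gamma'\in(0,\gamma)$, with $\gamma'>1$ in case (c). It is enough to prove the
following statement.
\begin{itemize}
\item[$(*)$] {\it For every admissible sequence of order $\gamma'$ the measures $m_j$
are concentrated at $0$, and the matrix $\sum_jm_j(\{0\})a_ja_j^\top$ is
nonsingular.}
\end{itemize}
Indeed, $\sS_1$ then follows from Lemma~\ref{L1}(ii). By \eqref{pot} every sequence
$h\to0$ has an admissible subsequence. Along it $h^2\II(\vt_0,h)/(4Q(h))$ converges
to the matrix in $(*)$, which gives $\sS_2$.

Fix an admissible sequence $h_l$ and put $\psi_j(x)=\int K(x,\omega)\,m_j(\dd\omega)$.
Choose an index $i$ with $m_i\ne0$, and $\eps>0$ such that $\psi_i(x)>0$ for
$0<|x|\le10\eps$. Let $n=n_l$ be the first integer with $\rho_n\le\eps h_l$. Since
$\rho_{n+1}\ge c\rho_n$, along a subsequence
\[
\rho_n/h_l\to\eps'\in(0,\eps],\qquad\varphi_n^2/\rho_n^2\to\Sigma,\qquad
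q_n:=nQ(h_l)\to q\in[0,\infty].
\]
The matrix $\Sigma$ is nonsingular and $\tr\Sigma=1$. Except in Lemma~\ref{L8}, all
limits in $n$ are taken along this subsequence.

Define $s_{j,x}$, $x_j(u)$, $Y_j$ and $Z_n$ as in \eqref{sjx}, with $\vt_n=\vt_0$ and
with $\rho_n$ in place of both $\delta_n$ and $\varphi_n$. Then
$x_j(u)\to\langle a_j,u\rangle$. By \eqref{edge} and \eqref{spec}, locally uniformly,
\begin{equation}\label{dist}
\|s_{j,x}-s_{j,y}\|^2=q_n\bigl[\psi_j(\eps'(x-y))+o(1)\bigr].
\end{equation}
Write $\Pb_u$ for the law corresponding to $\vt_0+\rho_nu$. If $\bar\vt_n$ is the
asymptotically normal estimator in question, then $U_n=(\bar\vt_n-\vt_0)/\rho_n$
converges under $\Pb_u$ to $\cN(u,\Sigma)$, locally uniformly in $u$.

If $q<\infty$, the limit in \eqref{dist} is $\Psi_j(x-y)$, where
\begin{gather*}
\Psi_j(x)=J_jx^2/4+\Psi_j^*(x),\qquad J_j=4q\eps'^2m_j(\{0\}),\\
\Psi_j^*(x)=q\int_{(0,\infty)}K(\eps'x,\omega)\,m_j(\dd\omega).
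\end{gather*}
By Minkowski's inequality and dominated convergence, Lemma~\ref{L2} applies. Put
$\JJ=\sum_jJ_ja_ja_j^\top$. We first show that a normal estimator cannot be more
precise than the Gaussian statistics of that lemma.

\begin{lemma}\label{L6}
If $q<\infty$, then $\JJ\ge\Sigma^{-1}$. In particular $q>0$.
\end{lemma}
{\bf Proof.} The Hellinger affinity of $\Pb_0$ and $\Pb_u$ tends to
$\exp\{-\frac12\sum_j\Psi_j(\langle a_j,u\rangle)\}$. For any finite partition of the
plane into rectangles $\Gamma$ it is at most
$\sum_\Gamma[\Pb_0(U_n\in\Gamma)\Pb_u(U_n\in\Gamma)]^{1/2}$. We let $n\to\infty$ and then
refine the partition. The bound tends to $\exp\{-\frac18u^\top\Sigma^{-1}u\}$, the
affinity of the two normal laws. Thus
\[
4\sum_j\Psi_j(\langle a_j,u\rangle)\ge u^\top\Sigma^{-1}u .
\]
Replace $u$ by $tu$, divide by $t^2$ and let $t\to\infty$. \hfill$\square$

\bigskip
To obtain $(*)$ it remains to show that $q<\infty$ and that all $\Psi_j^*$ vanish.

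\begin{lemma}\label{L7}
In case {\rm(a)} we have $q<\infty$ and $\Psi_j^*=0$ for all $j$.
\end{lemma}
{\bf Proof.} Assuming the contrary, we find $c_0>0$ and, for every $R$, estimators of
$u$ whose risk on the disc $|u|\le R$ is at most $1-c_0+o(1)$. This contradicts
\eqref{lb}. For a fixed detector, whose index is omitted, put
\[
f_{xy}=\frac{s_x-s_y}{s_x+s_y}.
\]
Then $|f_{xy}|\le1$, and $\|f_{xy}s_x\|$ and $\|f_{xy}s_y\|$ are at most $\|s_x-s_y\|$.

\medskip
{\it Suppose that $q=\infty$.} We use the detector $i$ and write $a=a_i$. Say that
$x$ beats $y$ if
\[
\int f_{xy}\Bigl[\dd X-\frac{s_x^2+s_y^2}2\,\dd t\Bigr]>0 .
\]
Two points cannot beat each other. Let $d=\|s_x-s_y\|$ and let the true intensity
$s^2$ satisfy $\|s-s_x\|\le d/10$. Then $\|f_{xy}s\|\le1.1\,d$. The statistic has mean
$d^2/2+\int f_{xy}(s^2-s_x^2)\,\dd t\ge d^2/4$ and variance at most $2d^2$. So $x$ beats
$y$ with probability at least $1-32/d^2$.

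Fix $\eta\in(0,1)$ and a finite grid in $[-R-1,R+1]$ of mesh at most $\eta$. Let $x^*$
be the grid point nearest to $\langle a,u\rangle$. The function $\psi_i(\eps'x)$ is
continuous, vanishes at $0$ and is positive for $\eta\le|x|\le10$. If the mesh is
small enough, then by \eqref{dist} the point $x^*$ beats all grid points $y$ with
$\eta<|y-x^*|\le10$, with probability tending to one uniformly in $|u|\le R$.

Consider the grid points within distance $5$ of $\langle a,U_n\rangle$. Let $\hat x$ be
one of them that beats all those lying farther than $\eta$ from it. If there is no
such point, put $\hat x=\langle a,U_n\rangle$. Let $\zeta_n=\langle a,U_n-u\rangle$; its
limit variance is $\sigma^2=a^\top\Sigma a\in(0,1]$. On the event above, if
$|\zeta_n|\le4$, then $x^*$ is eligible and $|\hat x-\langle a,u\rangle|\le2\eta$. If
$|\zeta_n|>4$, the error is at most $|\zeta_n|+5\le\frac94|\zeta_n|$.

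Now project $U_n+(\hat x-\langle a,U_n\rangle)a$ on the disc $|u|\le R$. The loss of
this estimator is bounded, so the upper limit of its maximal risk is at most
\[
1-\sigma^2+4\eta^2+6\sigma^2\,\Ex\bigl[\zeta^2;\,|\zeta|>4\bigr],\qquad\zeta\sim\cN(0,1).
\]
For small $\eta$ this is less than $1-\sigma^2/2$. Hence $q<\infty$.

\medskip
{\it Suppose that $\Psi_j^*(y)>0$ for some $j$ and $y$.} Let $\Delta_{1,n},\ldots,\Delta_{k,n}$
be the statistics of Lemma~\ref{L2} and put
$S_n=\JJ^{-1}\sum_{r=1}^k\Delta_{r,n}a_r$. Let the true value be $u_n\to u$. Then $S_n$
converges with all moments to $\cN(u,\JJ^{-1})$, and $\tr\JJ^{-1}\le1$ by
Lemma~\ref{L6}. We improve $S_n$ by means of the detector $j$. Omit its index, put
$x=\langle a,u\rangle$, and introduce the statistics
\[
F_z=\int_0^Tf_{z+y,z}\,[\dd X-s_z^2\,\dd t]-\frac y4(\Delta_n-Jz),\qquad z\in\RR .
\]
All estimates below are locally uniform in $x$, so we write $s_x$ for $s_{x_j(u_n)}$.

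First we compute the mean of $F_z$. Formula \eqref{sjx} defines $s_x$ on the whole
line. Put $\chi_n(x)=\int_\RR f_{y0}(s_x^2-s_0^2)\,\dd t$. By \eqref{adm} and the
Cauchy--Schwarz inequality these functions are locally equicontinuous. Along a
subsequence they converge locally uniformly to a function $\chi_0$ such that
\[
\chi_0(0)=0,\qquad\chi_0(y)=\Psi(y),\qquad|\chi_0(x)|\le C(1+x^2).
\]
The integral of $(s_x-s_z)^2$ outside $[0,T]$ is $O(n\rho_n^2)=o(1)$. By translation
invariance we obtain
\[
\Ex F_z\to\chi(x-z),\qquad\chi(t)=\chi_0(t)-Jyt/4 .
\]
Since $\chi(0)=0$ and $\chi(y)=\Psi^*(y)>0$, the continuous function $\chi$ is not
constant. From $\|f_{z+y,z}s_x\|\le\|s_{z+y}-s_z\|+\|s_x-s_z\|$ we also get
$\limsup\Ex F_z^2\le C(1+|x-z|^4)$.

Next, $F_z$ is asymptotically independent of $S_n$. Indeed,
\[
2f_{z+y,z}s_x=(s_{z+y}-s_z)+f_{z+y,z}(2s_x-s_{z+y}-s_z).
\]
By \eqref{fn} and $\sup|f_n|\to0$ this gives $2\int f_nf_{z+y,z}s_x^2\,\dd t\to Jy/4$. So
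the covariance of $F_z$ and $\Delta_n$ tends to zero. The higher joint cumulants of
these two Poisson integrals are the integrals of products of their integrands with
respect to $s_x^2\,\dd t$. Both integrands are bounded uniformly and in
$L^2(s_x^2\dd t)$, and that of $\Delta_n$ tends to zero uniformly. Therefore the cumulants
of order $r$ are bounded by $C^r$, and all mixed cumulants tend to zero. The other
detectors are independent of this one, and the assertion follows.

Let $\zeta\sim\cN(0,\sigma^2)$, where now $\sigma^2=a^\top\JJ^{-1}a$. We have
\[
\Ex[\zeta\chi(t-\zeta)]=-\sigma^2\frac{\dd}{\dd t}\Ex\chi(t-\zeta).
\]
This function is not identically zero, because convolution with a normal density is
injective on functions of polynomial growth. So there is a continuous function
$\phi$ with compact support such that
\[
A:=\int_\RR\Ex[\zeta\phi(\zeta+t)]\,\chi(t)\,\dd t=\int_\RR\phi(t)\,\Ex[\zeta\chi(t-\zeta)]\,\dd t\ne0 .
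\]
Put $G_n=\int_{-N}^N\phi(\langle a,S_n\rangle-z)F_z\,\dd z$. By asymptotic independence,
dominated convergence and the Cauchy--Schwarz inequality,
\begin{gather*}
\Ex\bigl[\langle a,S_n-u_n\rangle G_n\bigr]\to\int_{x-N}^{x+N}\Ex[\zeta\phi(\zeta+t)]\,\chi(t)\,\dd t,\\
\limsup\Ex G_n^2\le C\int_\RR|\phi(t)|\,\dd t\int_\RR\Ex|\phi(\zeta+t)|\,(1+t^4)\,\dd t=:B<\infty .
\end{gather*}
The numbers $A$ and $B$ do not depend on $u$, $R$ or $N$. As $N\to\infty$, the first
limit tends to $A$ uniformly in $|u|\le R$. For large $N$ the estimator
$S_n-(A/B)G_na$ thus has risk at most $\tr\JJ^{-1}-A^2/(2B)+o(1)$ on the whole disc.
This is the required contradiction. \hfill$\square$

\begin{lemma}\label{L8}
In case {\rm(b)} the BE is asymptotically efficient, so that {\rm(a)} holds.
\end{lemma}
{\bf Proof.} We have $\rho_n\ge cn^{-1/\gamma}$. Otherwise, by $\sH_\gamma$, the total
variation distance between $\Pb_0$ and $\Pb_u$ would tend to zero along a
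subsequence, contrary to \eqref{an}.

The mean of the statistic $n^{-1}\int_0^T(T-t)\,\dd X_j(t)$ is a function of $\tau_j$
with derivative $-\int_0^{T-\tau_j}\lambda_j(t)\,\dd t\le-c$. Let $\Omega_n$ be the event
that each of these $k$ statistics is within $\eta$ of its mean under $\vt_0$. Then
$\Pb_u(\Omega_n)\to1$ locally uniformly in $u$. If $\eta$ is small, \eqref{geo} and
Bernstein's inequality give $\Pb_\vt(\Omega_n)\le2e^{-cn}$ for all $\vt\notin\VV$.

Let $U_n^*$ be any estimator of $u$ and let $r_n$ be its maximal risk on the disc
$|u|\le R$. After projection we may assume that $|U_n^*|\le R$. Put
$\Omega_n'=\Omega_n\cap\{|U_n|\le R-\sqrt R\}$ and $p_n(u)=p(\vt_0+\rho_nu)$. Since $U_n$ is
the posterior mean,
\[
\int p_n(u)\,\Ex_u\bigl[|U_n-u|^2;\Omega_n'\bigr]\,\dd u
\le\int p_n(u)\,\Ex_u\bigl[|U_n^*-u|^2;\Omega_n'\bigr]\,\dd u .
\]
Restrict the left side to $|u|\le R-2\sqrt R$. By \eqref{an} its lower limit is at
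least $p(\vt_0)\pi R^2(1-\eps_R)$, where $\eps_R\to0$ as $R\to\infty$.

On the right side, the disc $|u|\le R$ contributes at most
$(p(\vt_0)+o(1))\pi R^2r_n$. By the bound on the fifth moment, the remaining points
of $\VV$ contribute at most
\[
C\int_R^\infty t^3\bigl(t-R+\sqrt R\bigr)^{-5}\dd t\le CR .
\]
The points outside $\VV$ contribute $O(\rho_n^{-4}e^{-cn})=o(1)$. Therefore
$\liminf r_n\ge1-\eps_R-C/R$, which gives \eqref{lb}. \hfill$\square$

\begin{lemma}\label{L9}
In case {\rm(c)} we have $q<\infty$ and $\Psi_j^*=0$ for all $j$.
\end{lemma}
{\bf Proof.} We work under $\Pb_0$. By \eqref{adm} and \eqref{hel}, on bounded intervals
\begin{equation}\label{inc}
\Ex|Y_j(x)-Y_j(y)|^2\le Cq_n|x-y|^{\gamma'},\qquad\gamma'>1 .
\end{equation}
Suppose that $q=\infty$ and let $\Gamma=\{u:|u|\le3,\ 1\le\langle a_i,u\rangle\le2\}$. By
\eqref{dist} and Lemma~\ref{L3},
\[
\Pb(U_n\in\Gamma)\le\Ex\sup_\Gamma Z_n^{1/2}\le Cq_n^{k/2}e^{-cq_n}\to0 .
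\]
This contradicts the asymptotic normality. Hence $q<\infty$.

\medskip
{\it The limit field.} The functions $g_j$ are uniformly continuous, so
$s_{j,x}/s_{j,0}\to1$ uniformly in $t$, and \eqref{exp} holds with $r=0$. By the central
limit theorem and \eqref{inc}, $Y_j^2$ converges weakly in the space of continuous
functions to $\exp\{W_j-2\Psi_j\}$. Here $W_j$ is a centred Gaussian process with
$W_j(0)=0$ and $\Ex|W_j(x)-W_j(y)|^2=4\Psi_j(x-y)$. We can represent it as
$W_j(x)=x\Delta_j+W_j^*(x)$, where $\Delta_j\sim\cN(0,J_j)$ and $W_j^*$ is an independent
continuous process of the same kind associated with $\Psi_j^*$. Thus
$Z_n\Rightarrow Z$, where
\begin{gather*}
Z(u)=\exp\bigl\{u^\top\JJ S-\tfrac12u^\top\JJ u+V(u)\bigr\},\\
V(u)=\sum_j\bigl[W_j^*(\langle a_j,u\rangle)-2\Psi_j^*(\langle a_j,u\rangle)\bigr],
\end{gather*}
and $S\sim\cN(0,\JJ^{-1})$ is independent of $V$.

Let $M_r=\sup_{|u|\le r}|V(u)|$. By stationarity of increments,
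$\Ex\sup_{|x|\le r}|W_j^*(x)|=O(r)$. The means and variances of $V$ on $|u|\le r$ are
$o(r^2)$. Borell's inequality \cite[Proposition A.2.1]{VW} gives, for every $\eta>0$,
\begin{equation}\label{bor}
r^{-2}\ln\Pb(M_r>\eta r^2)\to-\infty,\qquad r\to\infty .
\end{equation}
In particular $V(u)=o(|u|^2)$ a.s., so $Z$ is integrable and attains its maximum. A
continuous Gaussian field with nondegenerate increments has a.s.\ at most one
maximum point \cite[Lemma 2.6]{KP}. Denote the maximum point of $Z$ by $\hat u$. As
$U_n$ is tight, the argmax theorem shows that $\hat u\sim\cN(0,\Sigma)$.

\medskip
{\it The tails of $\hat u$.} The inequality $Z(\hat u)\ge Z(S)$ reads
\[
\tfrac12(\hat u-S)^\top\JJ(\hat u-S)\le V(\hat u)-V(S).
\]
Hence, for every $N$,
\[
\Pb(|\hat u-S|>\eta r)\le\Pb(|\hat u|>Nr)+\Pb(|S|>Nr)+\Pb(M_{Nr}>c\eta^2r^2).
\]
Since $N$ is arbitrary, \eqref{bor} gives
$r^{-2}\ln\Pb(|\hat u-S|>\eta r)\to-\infty$. So the normal vectors $\hat u$ and $S$ have
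the same logarithmic tails in every direction, that is, $\Sigma=\JJ^{-1}$. Let
$p_\Sigma$ be their common density.

\medskip
{\it The density of $\hat u$ at zero.} By the Cameron--Martin formula, under the
measure $Z(v)\,\dd\Pb$ the pair $\bigl(S-v,\,V(\cdot+v)-V(v)\bigr)$ has the law which
$(S,V)$ has under $\Pb$. This transformation replaces $Z$ by $Z(\cdot+v)/Z(v)$ and
$\hat u$ by $\hat u-v$. Therefore, for $\zeta=\hat u$ or $\zeta=S$ and any Borel function
$\phi\ge0$,
\[
\int\Ex\frac{\phi(\zeta-v)Z(v)}{\int Z}\,\dd v
=\int\Ex\frac{\phi(\zeta)Z(-v)}{\int Z}\,\dd v=\Ex\phi(\zeta).
\]
It follows that $\Ex[Z(\zeta-t)/\int Z]=p_\Sigma(t)$ for almost all $t$. Let $t\to0$.
Fatou's lemma gives $\Ex[Z(\hat u)/\int Z]\le p_\Sigma(0)$. Thus $\sup Z/\int Z$ is
integrable, and dominated convergence gives $\Ex[Z(S)/\int Z]=p_\Sigma(0)$. As
$Z(S)\le Z(\hat u)$, we conclude that $S$ maximizes $Z$ a.s.

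Since $S$ is independent of the continuous field $V$ and has a positive density, we
get, a.s.,
\[
V(u)-V(v)\le\tfrac12(u-v)^\top\JJ(u-v)\qquad\text{for all }u,v .
\]
Then $|V(u)-V(v)|\le C|u-v|^2$, so $V\equiv V(0)=0$. Its variance
$4\sum_j\Psi_j^*(\langle a_j,u\rangle)$ vanishes, and so do all $\Psi_j^*$.
\hfill$\square$

\bigskip
Lemmas~\ref{L6}--\ref{L9} prove $(*)$ in all three cases, and Theorem~\ref{T1} is proved.

\section{The case $\kappa=\frac12$ and other examples}

\begin{corollary}
Assume $\sC$ and $\sH_\gamma$ for some $\gamma>0$. The rate $\rho_n$ of an asymptotically
normal and efficient estimator is always of the order $n^{-1/2}\ell(n)$ with a slowly
varying $\ell$. Such an estimator with $\rho_n\asymp n^{-1/2}$ exists if and only if all
$g_j$ have square integrable derivatives. In that case the MLE and the BE have these
properties with $\varphi_n=(n\II(\vt_0))^{-1/2}$, and their moments converge.
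\end{corollary}
{\bf Proof.} If such an estimator exists, then $\sS$ holds, and the MLE is normal and
efficient with a rate of the order $\delta_n$. If one of the two rates were negligible
with respect to the other along a subsequence, the faster estimator, projected on a
disc, would violate \eqref{lb} for the slower rate. Hence
$\rho_n\asymp\delta_n\asymp Q^{-1}(1/n)$, and the last sequence varies regularly with
index $-\frac12$. It is of the order $n^{-1/2}$ exactly when $Q(h)/h^2$ is bounded, that
is, when $\int\xi^2\mu(\dd\xi)<\infty$. Conversely, in this case $\sS$ holds and
$\II(\vt_0,\delta_n)\to\II(\vt_0)$. \hfill$\square$

\bigskip
Thus \cite[Theorem 1]{CK} needs only the finiteness of the Fisher information, which
cannot be dispensed with. This covers the fronts with $\frac12<\kappa\le2$, which are
not of class $C^2$. For $-1<\kappa<\frac12$ we have
$H(h)\asymp h^{\max(1+\kappa,1+2\kappa)}$. Then $\sS_1$ fails, and no estimator is both
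asymptotically normal and efficient.

\medskip
{\bf The case $\kappa=\frac12$.} Let $\lambda_j(t)=A_j\sqrt t$ for $t>0$. The interval
$[0,2h]$ contributes $O(h^2)$ to $H_j$. For $t>2h$ we have
$g_j(t)-g_j(t-h)=hg_j'(t)+O(h^2t^{-3/2})$. Hence
\[
H_j(\vt,h)=h^2\int_{2h}^{T-\tau_j(\vt)}\frac{A_j^2\,\dd t}{16t(\lambda_0+A_j\sqrt t)}+O(h^2)
=\frac{A_j^2}{16\lambda_0}\,h^2\ln\frac1h+O(h^2).
\]
Conditions $\sS$ hold and $\ln(1/\delta_n)\sim\frac12\ln n$. For the MLE, and likewise for
the BE,
\[
\sqrt{n\ln n}\,(\hat\vt_n-\vt_0)\Longrightarrow
\cN\Bigl(0,\Bigl[\sum_j\frac{A_j^2}{8\lambda_0}\,a_ja_j^\top\Bigr]^{-1}\Bigr).
\]
The calculation in Section 4 of the arXiv version of \cite{CK} has
$\lambda_0+A_j\sqrt{T-\tau_j}$ in place of $\lambda_0$. The correct value is $\lambda_0$,
because the information integral diverges at the front, where the signal vanishes.

\medskip
{\bf Lacunary signals.} Condition $\sS_1$ is not a smoothness condition. Let $v\ge0$ be
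a nonzero $C^\infty$ function with compact support in $(0,T-\max_j\beta_j)$. For all $j$
take
\[
g_j(t)=v(t)\Bigl(3+\sum_{i\ge1}c_i2^{-i}\cos(2^it)\Bigr),\qquad0\le c_i\le i .
\]
Then $\sC$ and $\sS_2$ hold. Since $\hat v$ decreases rapidly, the $\mu_j$-measure of the
set $\{\frac34\,2^i<|\xi|\le\frac32\,2^i\}$ is $4^{-i}(c_i^2\|v\|^2/2+O(2^{-i}))$. So, up to
constant factors and terms tending to zero,
\[
4^lQ(2^{-l})\asymp1+\sum_ic_i^2\min(1,4^{l-i}),\qquad
4^lQ_4(2^{-l})\asymp\sum_ic_i^2\,4^{-|l-i|}.
\]
In particular $\sH_\gamma$ holds for all $\gamma<2$.

If $c_i\equiv1$, then $\sS_1$ holds by Lemma~\ref{L1}(i). Both estimators are
asymptotically normal and efficient with the rate $\sqrt{n\ln n}$, although by Hardy's
theorem \cite{H} the signal has no finite derivative at any point where $v>0$.

Now let $c_{i_r}=2^r$ along a rapidly increasing sequence $i_r$, and $c_i=0$ otherwise.
Then $Q_4\asymp Q$ at the points $2^{-i_r}$, so $\sS_1$ fails and the MLE is not
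asymptotically normal for any normalization. By choosing $i_r$ sparse we can make
$H(h)/h^2$ grow as slowly as we wish. Thus no upper bound $H(h)=O(h^2\ell(h))$ with
$\ell(h)\to\infty$ is sufficient for asymptotic normality.

\section{Detectors with different rates}

If one detector receives a front with $\kappa=\frac12$ and the others receive smooth
signals, then $\sS_2$ fails, and the errors have different orders in different
directions. The direct part of Theorem~\ref{T1} extends to such situations.

\begin{theorem}\label{T2}
Assume $\sC$ and suppose that $H_j(\vt_0,2h)/H_j(\vt_0,h)\to4$ for each $j$. Let
$\delta_{j,n}$ be the smallest positive root of $nH_j(\vt_0,\delta)=1$. For
$\vt_n\to\vt_0$ put
\[
\varphi_n=\Bigl(4\sum_{j=1}^k\delta_{j,n}^{-2}\,a_j(\vt_n)a_j(\vt_n)^\top\Bigr)^{-1/2}.
\]
Then the model is LAN with the matrices $\varphi_n$, and the MLE and the BE satisfy
\eqref{an} with convergence of all moments.
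\end{theorem}
{\bf Proof.} Lemma~\ref{L1}(i) and \eqref{pot} apply to each detector separately. The
numbers $\delta_{j,n}$, and hence the eigenvalues of $\varphi_n$, lie between
$cn^{-3/5}$ and $Cn^{-1/2}$. In \eqref{sjx} use $\delta_{j,n}$ for the $j$-th detector. Then
\[
x_j(u)=\langle b_{j,n},u\rangle+O\bigl(n^{3/5}|\varphi_nu|^2\bigr),\qquad
4\sum_jb_{j,n}b_{j,n}^\top=I,
\]
where $b_{j,n}=\varphi_na_j(\vt_n)/\delta_{j,n}$. The proof of Lemma~\ref{L4} applies with
$J_j=4$.

For $|x|\ge1$ we have $\|s_{j,x}-s_{j,0}\|^2\ge c|x|$. By Lemma~\ref{L3},
$\Ex\sup_{|x|\ge R}Y_j(x)\le Ce^{-cR}$ for all $R\ge0$. Next,
\[
\max_j|x_j(u)|\ge c|u|^{1/4},\qquad|u|\ge1 .
\]
If $|\varphi_nu|\le n^{-1/3}$, this holds because the remainder in $x_j(u)$ is $o(1)$.
Otherwise \eqref{geo} gives $\max_j|x_j(u)|\ge cn^{1/6}$, while $|u|\le Cn^{3/5}$. By
independence, Lemma~\ref{L5} holds with $R^{1/4}$ in place of $R$ in the exponent. The
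argument following that lemma applies with the same change. \hfill$\square$

\section{Discussion}

Theorem~\ref{T1} shows that in this model the two usual conclusions, asymptotic
normality and efficiency, are not independent. Under $\sH_\gamma$ with $\gamma>1$, an
asymptotically normal MLE is automatically efficient and all its moments converge.

Some questions remain open. The converse is proved when both coordinates have the same
rate, and we do not know its analogue for the general matrices of Theorem~\ref{T2}.
Condition $\sH_\gamma$ is used to find a scale at which the failure of $\sS_1$ is visible,
and we do not know whether it can be removed. For the MLE we need $\gamma>1$, which
includes the cusp case but not discontinuous signals. For the latter we have shown only
that no estimator is both asymptotically normal and efficient.

\begin{thebibliography}{99}
\small
\bibitem{AK} Arakelyan, N.V. and Kutoyants, Yu.A. (2019) On the identification of the
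source of emission on the plane. {\it Proc. Yerevan State Univ., Phys. Math. Sci.} 53(2), 75--81.
\bibitem{BB} Baraud, Y. and Birg\'e, L. (2018) Rho-estimators revisited: general theory and
applications. {\it Ann. Statist.} 46, 3767--3804.
\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987) {\it Regular Variation.}
Cambridge University Press.
\bibitem{CDFK1} Chernoyarov, O.V., Dachian, S., Farinetto, C. and Kutoyants, Yu.A. (2022)
Estimation of the position and time of emission of a source. {\it Stat. Inference Stoch. Process.} 25.
\bibitem{CDFK2} Chernoyarov, O.V., Dachian, S., Farinetto, C. and Kutoyants, Yu.A. (2022)
Localization of two radioactive sources on the plane. arXiv:2211.08766.
\bibitem{CDK} Chernoyarov, O.V., Dachian, S. and Kutoyants, Yu.A. (2018) Poisson source
localization on the plane. Cusp case. arXiv:1806.06400.
\bibitem{CK} Chernoyarov, O.V. and Kutoyants, Yu.A. (2018) Poisson source localization on the
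plane. Smooth case. arXiv:1806.06382.
\bibitem{D} Dachian, S. (2006) Estimation of the location of a $0$-type or $\infty$-type
singularity by Poisson observations. arXiv:math/0611043.
\bibitem{DY} Dieker, A.B. and Yakir, B. (2014) On asymptotic constants in the theory of
extremes for Gaussian processes. {\it Bernoulli} 20, 1600--1619.
\bibitem{FKT} Farinetto, C., Kutoyants, Yu.A. and Top, A. (2018) Poisson source localization
on the plane. Change-point case. arXiv:1806.06381.
\bibitem{H} Hardy, G.H. (1916) Weierstrass's non-differentiable function.
{\it Trans. Amer. Math. Soc.} 17, 301--325.
\bibitem{IH} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical Estimation.
Asymptotic Theory.} Springer.
\bibitem{JM} Janssen, A. and Mason, D.M. (1990) {\it Non-Standard Rank Tests.} Springer.
\bibitem{JMS} Janssen, A., Milbrodt, H. and Strasser, H. (1985) {\it Infinitely Divisible
Statistical Experiments.} Springer.
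\bibitem{KP} Kim, J. and Pollard, D. (1990) Cube root asymptotics. {\it Ann. Statist.} 18, 191--219.
\bibitem{K98} Kutoyants, Yu.A. (1998) {\it Statistical Inference for Spatial Poisson
Processes.} Springer.
\bibitem{LY} Le Cam, L. and Yang, G.L. (2000) {\it Asymptotics in Statistics.} 2nd ed. Springer.
\bibitem{LL} Liese, F. and Lorz, U. (1999) Contiguity and LAN-property of sequences of Poisson
processes. {\it Kybernetika} 35, 281--308.
\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996) {\it Weak Convergence and Empirical
Processes.} Springer.
\bibitem{W} Woodroofe, M. (1972) Maximum likelihood estimation of a translation parameter of a
truncated distribution. {\it Ann. Math. Statist.} 43, 113--122.
\end{thebibliography}

\end{document}
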